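# Optimal Growth and Rigidity of Stable Minimizers on Metric Spaces

Claude

*Autonomous unpublished manuscript*

Ngai and Théra derived nonlinear growth at a minimizer of a lower semicontinuous function on a complete metric space from either of two hypotheses: a slope inequality, or tilt stability under a linear class of perturbations containing the distance functions. We determine the best conclusion in both cases, for all gauges continuous on $(0,\infty)$. For the slope inequality we compute the optimal growth function, up to a constant factor. Their tilt stability turns out to force *linear* growth, so that the minimizer does not move. For the wider family of norming classes, and nondecreasing gauges, we obtain the optimal uniform growth. Finally, a point of a locally compact metric space is a tilt stable but nonsharp minimizer, for some function and some norming class, if and only if it is an endpoint of a bi-Lipschitz arc.

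*Keywords:* Weak sharp minimizer, slope, tilt stability, distance functions, bi-Lipschitz arc.

*2020 Mathematics Subject Classification:* 49J52, 49K40, 90C31.

## 1. Introduction

The growth of a function away from its minimizers controls their sensitivity to perturbations. There are two standard ways to establish such growth.

The first uses the strong slope. Corvellec and Motreanu [3], and Azé and Corvellec [1], turned a lower bound on the slope by a nondecreasing function of the distance to a sublevel set into an error bound by the primitive of that function.

The second uses the tilt stability of Poliquin and Rockafellar [12]. Drusvyatskiy and Lewis [7] proved its equivalence with uniform quadratic growth in finite dimensions. For linear perturbations on Banach spaces, this was extended to Hölder gauges by Zheng and Ng [14] and to more general gauges by Zheng and Zhu [15]. In reflexive spaces, Domínguez Corella and Lê [6] characterized power growth at a strict minimizer by a bound on its displacement. On complete metric spaces, Domínguez Corella [5] recently characterized sharp minimizers by their invariance under small Lipschitz perturbations.

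Ngai and Théra [11] developed both approaches on complete metric spaces. Their slope criterion [11, Theorem 2.3] yields growth of order $\beta$ for a differentiable, possibly nonconvex gauge satisfying

$$\limsup_{t\to0^+}\,t|\beta'(t)|/\beta(t)<+\infty. \tag{1}$$

Their stability theorem [11, Theorem 3.4] deduces uniform growth of order $\beta$ from weak tilt stability of order $\beta(t)/t$. It requires a scaling hypothesis $(\mathscr H)$ on $\beta$ and a linear class of perturbations containing all distance functions.

Our purpose is to put both theorems in optimal form. Theorem 2.1 removes differentiability and (1) from the slope criterion and gives its best conclusion for every continuous gauge. Theorem 2.4 bounds the growth from below in terms of the *size*, rather than the location, of perturbed solution sets.

This leads to our principal result, Theorem 3.6. When distance functions are admissible perturbations, a uniformly continuous selection of minimizers already forces linear growth. Thus the conclusion of [11, Theorem 3.4(ii)] improves from $\beta(t)=o(t)$ to $t$, with no need for $(\mathscr H)$. The invariance assumed in [5] becomes a consequence of uniform continuity.

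A truly nonlinear stability theory must therefore allow other classes. Theorem 3.3 and Corollary 3.5 provide it for all norming classes and nondecreasing gauges. Theorem 3.8 identifies the points of a locally compact space at which it has nonsharp examples.

We now fix the notation. Let $(\mathbb X,d)$ be a metric space, with open and closed balls $\mathbb B(x,r)$ and $\mathbb B[x,r]$ and Hausdorff distance $\mathbf H$. Let $f:\mathbb X\to\mathbb R\cup\{+\infty\}$, and let $\bar x\in\operatorname{Dom}f$ minimize $f$ on $B:=\mathbb B[\bar x,r]$. Put

$$f^*:=f(\bar x),\qquad S:=\{x\in B: f(x)=f^*\}.$$

Completeness and lower semicontinuity (lsc) are assumed only where stated. We write $a_+=\max\{a,0\}$. In this paper a *gauge* is a function $\beta:\mathbb R_+\to\mathbb R_+$ which vanishes at $0$ and is positive and continuous on $(0,\infty)$.

## 2. Nonlinear weak sharp minimizers for general gauges

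The point $\bar x$ is a *sharp minimizer* if $f(x)-f^*\ge\tau d(x,\bar x)$ for some $\tau>0$ and all $x$ near $\bar x$. Extending a notion of Ferris [9], one calls $\bar x$ a *$\beta$-weak sharp minimizer* if $f(x)-f^*\ge\tau\beta(d(x,S))$ for some $\tau>0$ and all $x$ near $\bar x$.

The *strong slope* [4] at $x\in\operatorname{Dom}f$ is

$$|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))_+}{d(x,y)},$$

with value $0$ at isolated points.

We use Ekeland's principle [8] in the following form. If $F$ is lsc and bounded below on a complete metric space, $F(x)<\infty$ and $\lambda>0$, then some $z$ satisfies $F(z)+\lambda d(z,x)\le F(x)$ and minimizes $F+\lambda d(\cdot,z)$.

Written with constants, the slope hypothesis of [11, Theorem 2.3] asks for $\kappa>0$ and $\eta\in(0,r]$ such that, for $x\in\mathbb B(\bar x,\eta)\setminus S$,

$$f(x)-f^*\le\kappa\beta(d(x,S))\quad\Longrightarrow\quad|\nabla f|(x)\ge\kappa\,\frac{\beta(d(x,S))}{d(x,S)}. \tag{2}$$

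We associate with $\beta$ the gauge $\beta^\flat\le\beta$ given, for $t>0$, by

$$\beta^\flat(t):=\min_{t/2\le s\le2t}\big\{\beta(s)+|\Phi(t)-\Phi(s)|\big\},\qquad\Phi(t):=\int_1^t\frac{\beta(u)}u\,du.$$

The use of the primitive $\Phi$ is in the spirit of the change of metric in [1, 3].

**Theorem 2.1.** *Let $\beta$ be a gauge.*

(i) *If $\mathbb X$ is complete, $f$ is lsc and (2) holds, then*
$$f(x)-f^*\ge\frac\kappa8\,\beta^\flat(d(x,S))\qquad\text{for all }x\in\mathbb B(\bar x,\eta/2).$$

(ii) *If $\alpha$ is a gauge with $\liminf_{t\to0^+}\beta^\flat(t)/\alpha(t)=0$, then some lsc function on $\mathbb R$ satisfies (2) at a minimizer which is not $\alpha$-weak sharp.*

(iii) *Condition (2) implies $\beta$-weak sharp minimality for all lsc functions on all complete metric spaces if and only if*
$$\limsup_{t\to0^+}\ \max_{t/2\le s\le2t}\beta(t)/\beta(s)<+\infty. \tag{3}$$

**Proof.** (i) Assume $f^*=0$. Suppose the inequality fails at $x$, and set $t=d(x,S)>0$ and $b=\beta^\flat(t)$. The ball $Y=\mathbb B[x,t/2]$ lies in $\mathbb B(\bar x,\eta)$, and $t/2\le d(\cdot,S)\le3t/2$ on $Y$. The function

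$$F(y)=f(y)+\frac\kappa2\,|\Phi(d(y,S))-\Phi(t)|$$

is nonnegative and lsc on $Y$. Ekeland's principle with $\lambda=\kappa b/(4t)$ gives a minimizer $z$ of $F+\lambda d(\cdot,z)$ on $Y$ such that

$$F(z)+\lambda d(z,x)\le f(x)<\kappa b/8.$$

Put $s=d(z,S)$. Then $d(z,x)<t/2$ and $|\Phi(s)-\Phi(t)|<b/4$. The definition of $b$ gives $\beta(s)>3b/4$. Hence $f(z)<\kappa\beta(s)$, and (2) applies at $z$. Moreover,

$$\lambda<\frac{\kappa\beta(s)}{3t}\le\frac{\kappa\beta(s)}{2s}.$$

Since $z$ is interior to $Y$, every $y$ near $z$ satisfies

$$f(z)-f(y)\le\lambda d(y,z)+\frac\kappa2\,|\Phi(d(y,S))-\Phi(s)|.$$

Therefore $|\nabla f|(z)\le\lambda+\frac\kappa2\Phi'(s)<\kappa\beta(s)/s$, contrary to (2).

(ii) Choose $t_n\in(0,1/2)$ with $t_{n+1}<t_n/4$ and $\beta^\flat(t_n)/\alpha(t_n)\to0$. Let $s_n$ attain the minimum defining $\beta^\flat(t_n)$, and let $I_n$ be the closed, possibly degenerate, interval with endpoints $s_n$ and $t_n$. These intervals are disjoint. Define

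$$f(0)=0,\qquad f(x)=\beta(s_n)+|\Phi(x)-\Phi(s_n)|\quad(x\in I_n),$$

and $f=+\infty$ elsewhere. This function is lsc, and $0$ is its only minimizer. We have $f(s_n)=\beta(s_n)$, and $|\nabla f|(x)=\beta(x)/x$ on $I_n\setminus\{s_n\}$. Thus (2) holds with $\kappa=1/2$, whereas $f(t_n)/\alpha(t_n)=\beta^\flat(t_n)/\alpha(t_n)\to0$.

(iii) By (i) and (ii), the implication holds exactly when $\beta\le K\beta^\flat$ near $0$ for some $K\ge1$. This inequality clearly follows from (3).

Conversely, assume it. Let $J=[a,ae^{1/(2K)}]$ with $a$ small, and let $t$ maximize $\beta$ on $J$. Every $s\in J$ lies in $[t/2,2t]$ and satisfies $|\Phi(t)-\Phi(s)|\le\beta(t)/(2K)$. Hence $\beta(t)\le K\beta(s)+\beta(t)/2$, so $\max_J\beta\le2K\min_J\beta$. Each interval $[u/2,2u]$ is covered by a number of consecutive intervals of this type that depends only on $K$. This gives (3). □

**Remark 2.2.** Integrating $\beta'/\beta$ shows that (1) implies (3), so Theorem 2.1 contains [11, Theorem 2.3]. For $\beta(t)=e^{-1/t}$, condition (3) fails. Here $\beta^\flat(t)\sim te^{-1/t}$, and this is the exact order of growth guaranteed by (2).

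We next replace slopes by perturbed problems. For a Lipschitz function $g$ and $\varepsilon\ge0$, set

$$v(g):=\inf_B(f+g),\qquad M_\varepsilon(g):=\{y\in B:(f+g)(y)\le v(g)+\varepsilon\},\qquad M(g):=M_0(g).$$

The number $v(g)$ is finite, so $M_\varepsilon(g)\neq\emptyset$ for $\varepsilon>0$.

**Lemma 2.3.** *If $\varepsilon>0$, $\theta=\varepsilon/(2r)$ and $h$ is $1$-Lipschitz, then*
$$v(g+\theta h)\ge v(g)+\theta\inf_{M_\varepsilon(g)}h.$$

**Proof.** Let $a=\inf_{M_\varepsilon(g)}h$. On $M_\varepsilon(g)$ we have $f+g+\theta h\ge v(g)+\theta a$. The same holds on the rest of $B$, where $f+g>v(g)+2r\theta$ and $h\ge a-2r$. □

For $s\ge0$, let $\mathcal D_s$ be the set of finite sums $\sum_ic_i\,d(\cdot,z_i)$ with $z_i\in B$ and $\sum_i|c_i|\le s$. For nonempty $A\subset B$, put

$$\operatorname{rad}_S A:=\min\Big\{\inf_{z\in B}\sup_{y\in A}d(y,z),\ \sup_{y\in A}d(y,S)\Big\}.$$

This quantity is small if $A$ is close to $S$, but also if $A$ is a small set located anywhere in $B$. Define the nondecreasing functions

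$$\omega_\varepsilon(s):=\sup_{g\in\mathcal D_s}\operatorname{rad}_SM_\varepsilon(g),\qquad\omega(s):=\inf_{\varepsilon>0}\omega_\varepsilon(s).$$

The next proof is a descent in the space of perturbations. This device comes from convex analysis [2] and from Vlasov's work on Chebyshev sets with continuous projection [13]. Here it is applied to the average of two point evaluations, which the distance functions separate from every single evaluation.

**Theorem 2.4.** *For every $x\in B$,*
$$f(x)-f^*\ge\int_0^\infty\big(d(x,S)-2\omega(s)\big)_+\,ds. \tag{4}$$
*Equality holds everywhere for $f(x)=x^2/2$ on $B=\mathbb X=[0,1]$.*

**Proof.** Assume $f(x)<\infty$ and put $t=d(x,S)$. Fix $\xi>0$, and choose $b\in S$ with $d(x,b)\le t+\xi$. Write $\mu(h)=\frac12(h(x)+h(b))$.

We claim that for each nonempty $A\subset B$ there is $h\in\mathcal D_1$ with

$$\inf_Ah-\mu(h)\ge(t/2-\operatorname{rad}_SA)_+-\xi. \tag{5}$$

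Let $\varrho=\operatorname{rad}_SA$. If $\varrho\ge t/2$, take $h=0$. Otherwise one of two cases occurs.

- There is $z\in B$ with $A\subset\mathbb B[z,\varrho+\xi]$. Take $h=-d(\cdot,z)$. Then $\inf_Ah\ge-\varrho-\xi$ and $-\mu(h)\ge d(x,b)/2\ge t/2$.
- We have $d(\cdot,S)\le\varrho$ on $A$. Take $h=d(\cdot,x)$. Then $\inf_Ah\ge t-\varrho$ and $\mu(h)\le(t+\xi)/2$.

This proves (5).

Consider $\psi(g):=\mu(f+g)-v(g)$. It is nonnegative, and $2\psi(0)=f(x)-f^*$. Fix $\varepsilon>0$ and put $\theta=\varepsilon/(2r)$. Starting from $g_0=0$, choose $h_i$ by (5) for $A=M_\varepsilon(g_i)$ and set $g_{i+1}=g_i+\theta h_i$. Then $g_i\in\mathcal D_{i\theta}$, and Lemma 2.3 yields

$$\psi(g_i)-\psi(g_{i+1})\ge\theta\big(t/2-\omega_\varepsilon(i\theta)\big)_+-\theta\xi.$$

Summing over $i<n$ and using the monotonicity of $\omega_\varepsilon$, we obtain

$$\tfrac12(f(x)-f^*)\ge\int_0^{n\theta}\big(t/2-\omega_\varepsilon(s)\big)_+ds-n\theta\xi.$$

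Let $\xi\to0$, then $n\to\infty$, and finally $\varepsilon\downarrow0$. Monotone convergence gives (4).

In the example, let $g\in\mathcal D_s$ and $y\in M_\varepsilon(g)$ with $y>s$. Comparing the values of $f+g$ at $y$ and at $s$ gives $(y-s)^2\le2\varepsilon$. Thus $M_\varepsilon(g)\subset[0,s+\sqrt{2\varepsilon}]$ and $\omega(s)\le s/2$. The right side of (4) is therefore at least $x^2/2$. □

**Corollary 2.5.** *Let $\beta$ be a gauge such that $\gamma(t):=\beta(t)/t$, $\gamma(0):=0$, is nondecreasing and $\gamma(2t)\le K\gamma(t)$ on $[0,r]$. The following are equivalent:*

(i) *for some $\tau>0$, $f-f^*\ge\tau\beta(d(\cdot,S))$ on $B$;*

(ii) *for some $\kappa>0$, $\gamma(\omega(s))\le\kappa s$ for all $s>0$.*

**Proof.** Assume (i), and let $0<u_0<\omega(s)$. For each $\varepsilon>0$ there are $g\in\mathcal D_s$ and $y\in M_\varepsilon(g)$ with $u:=d(y,S)>u_0$. Comparison with points of $S$ gives $\tau\beta(u)\le su+\varepsilon$, whence $\tau\gamma(u_0)\le s+\varepsilon/u_0$. Letting $\varepsilon\to0$ and $u_0\uparrow\omega(s)$ proves (ii).

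Assume (ii), and let $x\in B$ with $t=d(x,S)>0$. For $s<\gamma(t/4)/\kappa$ we have $\omega(s)<t/4$. By (4), $f(x)-f^*\ge t\gamma(t/4)/(2\kappa)\ge\beta(t)/(2\kappa K^2)$. □

## 3. Stability and rigidity of minimizers

In [12], tilt stability means that the localized minimizer is unique and depends in a Lipschitz way on small linear perturbations. On a metric space, following [11], the linear forms are replaced by a linear space $\mathcal C$ of Lipschitz functions.

We equip $\mathcal C$ with any seminorm satisfying $\|g\|\ge\operatorname{Lip}g$. This covers $\operatorname{Lip}g$ itself and the norm $|g(x_0)|+\operatorname{Lip}g$ used in [11]. Let $U_\delta:=\{g\in\mathcal C:\|g\|<\delta\}$.

**Definition 3.1** (see [11]). Let $\beta,\gamma$ be gauges. The point $\bar x$ is *$(\mathcal C,\gamma)$-weak tilt stable* if, for some $r,\delta,\kappa>0$,

$$\gamma\big(\mathbf H(M(g),M(h))\big)\le\kappa\|g-h\|\qquad(g,h\in U_\delta). \tag{6}$$

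It is *$(\mathcal C,\beta)$-weak sharp stable* if, for some $r,\delta,\tau>0$,

$$\tau\beta\big(d(x,M(g))\big)\le(f+g)(x)-v(g)\qquad(g\in U_\delta,\ x\in B). \tag{7}$$

In both cases it is understood that $\bar x\in M(0)$ and that $M(g)\ne\emptyset$ on $U_\delta$. The word "weak" is omitted when these sets are singletons.

We call $\mathcal C$ *$c$-norming on $B$*, where $c>0$, if for all $x,y\in B$ there is $k\in\mathcal C$ with $\|k\|\le1$ and $k(y)-k(x)\ge c\,d(x,y)$. It is *norming* if this holds on each ball, with some $c$. Examples are the dual of a normed space, and the $C^2$ functions with the $C^2$ norm on a compact connected Riemannian manifold. Another example, with $c=1/L$, is any class satisfying

$$d(\cdot,z)\in\mathcal C\quad\text{and}\quad\|d(\cdot,z)\|\le L\qquad\text{for all }z\in B. \tag{D}$$

If $\mathcal C$ contains the distance functions, (D) holds with $L=1$ for the Lipschitz seminorm, and with $L=1+r+d(x_0,\bar x)$ for the norm of [11].

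We shall often use the immediate inequality

$$v(g+k)\ge v(g)+k(w)\qquad\text{for }w\in M(g+k). \tag{8}$$

For a selection $m$ of $M$ on $U_\delta$, write

$$\nu(s):=\sup\{d(m(g),m(h)):g,h\in U_\delta,\ \|g-h\|\le s\}.$$

The first lemma is Kenderov's monotonicity argument [10], which is applied to linear perturbations in [15].

**Lemma 3.2.** *If $\mathcal C$ is $c$-norming on $B$ and (6) holds, then $M(g)$ is a singleton $\{m(g)\}$ for $g\in U_\delta$, and $m$ is uniformly continuous.*

**Proof.** The gauge $\gamma$ has a positive minimum on each interval $[t,2r]$ with $0<t\le 2r$. So (6) makes $M$ uniformly continuous for $\mathbf H$.

Let $x,y\in M(g)$ and $k\in\mathcal C$. If $\theta>0$ and $w\in M(g+\theta k)$, then (8) and $v(g+\theta k)\le v(g)+\theta k(x)$ give $k(w)\le k(x)$. As $\theta\to0$, such points $w$ can be chosen to converge to $y$. Hence $k(y)\le k(x)$ for all $k\in\mathcal C$, and so $x=y$. □

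For a nondecreasing gauge $\gamma$, its least superadditive majorant is

$$\gamma^\sharp(t):=\sup\Big\{\sum_{j=1}^n\gamma(t_j):n\ge1,\ t_j\ge0,\ \sum_{j=1}^nt_j=t\Big\}\in[0,+\infty].$$

It is nondecreasing. The closest antecedent of the next estimate is the conjugacy inequality of [15, Lemma 4.1] in Banach spaces.

**Theorem 3.3.** *Let $\mathcal C$ be $c$-norming on $B$, and let (6) hold with a nondecreasing gauge $\gamma$. Then, for all $g\in U_\delta$ and $x\in B$,*

$$(f+g)(x)-v(g)\ge c\int_0^{d(x,m(g))}\min\Big\{\delta-\|g\|,\ \frac{\gamma^\sharp(t)}\kappa\Big\}\,dt. \tag{9}$$

**Proof.** We first improve (6) to

$$\gamma^\sharp\big(d(m(g),m(h))\big)\le\kappa\|g-h\|\qquad(g,h\in U_\delta). \tag{10}$$

Let $d(m(g),m(h))=t_1+\dots+t_n$, and put $y_\lambda=m(g+\lambda(h-g))$. By continuity there are $0=\lambda_0\le\dots\le\lambda_n\le1$ with $d(y_0,y_{\lambda_j})=t_1+\dots+t_j$. Then $d(y_{\lambda_{j-1}},y_{\lambda_j})\ge t_j$, so $\gamma(t_j)\le\kappa(\lambda_j-\lambda_{j-1})\|g-h\|$. Summation gives (10).

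Now fix $g\in U_\delta$, $x\in B\cap\operatorname{Dom}f$ and $0<R<\delta-\|g\|$. Put $D=d(x,m(g))$, $\theta=R/n$ and $\psi(h)=(f+h)(x)-v(h)\ge0$. Define $g_0=g$ and, for $i<n$, $g_{i+1}=g_i+\theta k_i$, where

$$\|k_i\|\le1,\qquad k_i(m(g_i))-k_i(x)\ge c\,d(x,m(g_i)).$$

All the $g_i$ belong to $U_\delta$. By (8),

$$\psi(g_i)-\psi(g_{i+1})\ge\theta\big[k_i(m(g_{i+1}))-k_i(x)\big]\ge\theta\big[c\,(D-\nu(i\theta))_+-\nu(\theta)\big].$$

Hence $\psi(g)\ge c\int_0^R(D-\nu(s))_+ds-R\nu(\theta)$, and the last term tends to $0$ as $n\to\infty$.

By (10), $\kappa s<\gamma^\sharp(t)$ implies $\nu(s)\le t$. Fubini's theorem therefore gives

$$\int_0^R(D-\nu(s))_+ds=\int_0^D\big|\{s\in(0,R):\nu(s)\le t\}\big|\,dt\ge\int_0^D\min\{R,\gamma^\sharp(t)/\kappa\}\,dt.$$

It remains to let $R\uparrow\delta-\|g\|$. □

**Example 3.4.** Estimate (9) is attained. Let $\gamma$ be a nondecreasing gauge with $\gamma^\sharp(a)<\infty$ for some $a>0$. On $B=\mathbb X=[0,a]$, take $\bar x=0$ and $f(x)=\int_0^x\gamma^\sharp$. Let $\mathcal C$ consist of the functions $x\mapsto-px$, with norm $|p|$, so that $c=1$.

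Suppose $x<y$ are minimizers for the parameters $p$ and $q$, respectively. For small $\xi>0$, the first-order conditions and superadditivity give

$$q-p\ge\gamma^\sharp(y-\xi)-\gamma^\sharp(x+\xi)\ge\gamma(y-x-2\xi).$$

Thus minimizers are unique, and (6) holds with $\kappa=1$ and any $\delta$. For $\delta\ge\gamma^\sharp(a)$ and $g=0$, (9) is an equality at every $x$.

**Corollary 3.5.** *Let $\beta$ be a gauge with $\gamma(t)=\beta(t)/t$ nondecreasing. Then $(\mathcal C,\gamma)$-weak tilt stability and $(\mathcal C,\beta)$-weak sharp stability are equivalent, for all $\mathbb X$, $f$ and norming $\mathcal C$, if and only if*

$$\liminf_{t\to0^+}\frac1{\beta(t)}\int_0^t\gamma^\sharp(u)\,du>0. \tag{11}$$

**Proof.** As in [11, Theorem 3.4(i)], (7) always implies (6). Indeed, for $x\in M(h)$ and $y\in M(g)$,

$$\tau\beta(d(x,M(g)))\le(f+g)(x)-(f+g)(y)\le\|g-h\|\,d(x,y).$$

Taking the infimum over $y$ gives $\tau\gamma(d(x,M(g)))\le\|g-h\|$. Now take the supremum over $x$, and exchange $g$ and $h$.

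Assume (6) and (11), and put $G(t)=\int_0^t\min\{\delta/2,\gamma^\sharp/\kappa\}$. By Theorem 3.3, (7) holds on $U_{\delta/2}$ provided that $G/\beta$ is bounded away from zero on $(0,2r]$. By continuity, it suffices to check this near $0$.

If $\gamma^\sharp\equiv+\infty$ on $(0,\infty)$, then $G/\beta\ge\delta/(2\gamma(2r))$. Otherwise $\gamma^\sharp(a/n)\le\gamma^\sharp(a)/n\to0$ for some $a>0$. Then $G(t)=\kappa^{-1}\int_0^t\gamma^\sharp$ near $0$, and (11) applies.

If (11) fails, $\gamma^\sharp$ is finite near $0$. The function of Example 3.4 then satisfies (6) and violates (7) at $g=0$, for every $r$ and $\tau$. □

Hypothesis $(\mathscr H)$ of [11] implies $\gamma(t/2)\ge a\gamma(t)$ for some $a>0$, and hence (11). Corollary 3.5 thus contains [11, Theorem 3.4]. For the classes actually considered there, much more is true.

**Theorem 3.6.** *Assume* (D) *and one of the following conditions:*

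(a) *$M$ has a uniformly continuous selection on $U_\delta$;*

(b) *$\mathcal C$ is complete, and $M$ has a selection on $U_\delta$ which is continuous on every line segment;*

(c) *$B$ is compact, $f$ is lsc, and $M(g)$ is a singleton for every $g\in U_\delta$.*

*Then*
$$f(x)\ge f(\bar x)+\frac\delta L\,d(x,\bar x)\qquad\text{for all }x\in B, \tag{12}$$
*and $M(g)=\{\bar x\}$ for every Lipschitz function $g$ with $\operatorname{Lip}g<\delta/L$.*

**Proof.** The last assertion follows at once from (12). Denote the selection by $m$.

*Case* (a). Let $s\ge0$ and $\theta>0$ satisfy $s+\theta<\delta/L$. Take $g\in\mathcal D_s$ and $y\in M_\varepsilon(g)$, and put $w=m(g+\theta d(\cdot,y))$. By (8),

$$v(g)+\theta d(w,y)\le v\big(g+\theta d(\cdot,y)\big)\le(f+g)(y)\le v(g)+\varepsilon.$$

Therefore $d(y,m(g))\le\varepsilon/\theta+\nu(L\theta)$. Letting $\varepsilon\to0$ and then $\theta\to0$ shows that $\omega(s)=0$ for all $s<\delta/L$. With $g=0$, the same estimate shows that $S=\{\bar x\}$. Now (12) follows from Theorem 2.4.

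*Cases* (b) *and* (c). In case (c), $m$ is also continuous on segments. Indeed, by lower semicontinuity, every cluster point of $m(g+\theta k)$ as $\theta\to0$ belongs to $M(g)$, and $B$ is compact.

Suppose (12) fails at $x$. Put $D=d(x,\bar x)$ and

$$\psi(g)=\tfrac12\big[(f+g)(x)+(f+g)(\bar x)\big]-v(g)\ge0.$$

Since $\psi(0)<\delta D/(2L)$, there are $\lambda,\eta>0$ with

$$\psi(0)<\lambda\delta,\qquad\lambda L+\eta<D/2. \tag{13}$$

In case (b), let $Z=B$ and $E=\mathcal C$. In case (c), let $Z\subset B$ be a finite $\eta$-net and $E=\operatorname{span}\{d(\cdot,z):z\in Z\}$. In either case $E$, modulo its elements of seminorm zero, is a Banach space.

The function $\psi$ is the supremum, over $y\in B\cap\operatorname{Dom}f$, of the functions

$$g\mapsto\tfrac12\big[(f+g)(x)+(f+g)(\bar x)\big]-(f+g)(y).$$

It is therefore $2r$-Lipschitz for the seminorm. Ekeland's principle gives $g\in E$ with $\lambda\|g\|\le\psi(0)$ which minimizes $\psi+\lambda\|\cdot-g\|$ on $E$. By (13), $g\in U_\delta$.

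Choose $z\in Z$ with $d(z,m(g))\le\eta$, and put $g_\theta=g-\theta d(\cdot,z)$. For small $\theta>0$, (8) and $d(x,z)+d(\bar x,z)\ge D$ give

$$\lambda L\theta\ge\psi(g)-\psi(g_\theta)\ge\theta\big[D/2-d(m(g_\theta),z)\big].$$

Dividing by $\theta$ and letting $\theta\to0$, we get $\lambda L\ge D/2-\eta$. This contradicts (13). □

For the Lipschitz seminorm, the constant in (12) is exact. Indeed $L=1$, and (12) makes $M$ constant on $U_\delta$. So (a) holds if and only if

$$\delta\le\inf_{x\in B\setminus\{\bar x\}}\frac{f(x)-f(\bar x)}{d(x,\bar x)}.$$

**Corollary 3.7.** *Let $\mathcal C$ contain all distance functions and carry either the Lipschitz seminorm or the norm of* [11]. *Let $\gamma$ be any gauge, and let $\beta$ be any gauge with $\beta(t)/t$ nondecreasing. The following are equivalent:*

(i) *$\bar x$ is $(\mathcal C,\gamma)$-weak tilt stable;*

(ii) *$\bar x$ is $(\mathcal C,\beta)$-weak sharp stable;*

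(iii) *$\bar x$ is a sharp minimizer.*

**Proof.** Lemma 3.2 and Theorem 3.6(a) give (i) ⇒ (iii). Since (7) implies (6) with the gauge $\beta(t)/t$, they also give (ii) ⇒ (iii).

Conversely, suppose $f\ge f^*+\tau d(\cdot,\bar x)$ on $B$. For $\|g\|<\tau/2$ we have $M(g)=\{\bar x\}$, and on $B$

$$f+g-v(g)\ge\frac\tau2\,d(\cdot,\bar x)\ge\frac{\tau r}{2\beta(r)}\,\beta(d(\cdot,\bar x)).$$

This proves (i) and (ii). □

Can this rigidity always be avoided by choosing another norming class? The answer depends on the space.

**Theorem 3.8.** *For $\bar x\in\mathbb X$, consider the statements:*

(i) *there are a function $f$, a norming class $\mathcal C$ and a gauge $\gamma$ for which $\bar x$ is $(\mathcal C,\gamma)$-weak tilt stable but is not a sharp minimizer;*

(ii) *there is a bi-Lipschitz embedding $\sigma:[0,1]\to\mathbb X$ with $\sigma(0)=\bar x$.*

*Then* (ii) *implies* (i), *with $f$ lsc and $\gamma(t)=t$. If $\bar x$ has a compact neighborhood, then* (i) *implies* (ii).

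**Proof.** (ii) ⇒ (i). Let $K\ge1$ be a Lipschitz constant for both $\sigma$ and $\sigma^{-1}$, and put $\Gamma=\sigma([0,1])$. Let $\mathcal C$ consist of the Lipschitz functions $g$ for which $g\circ\sigma$ is affine, with the Lipschitz seminorm. We check that it is $c$-norming with $c=1/(8K^2)$.

Let $D=d(x,y)>0$. If $d(y,\Gamma)\ge cD$, use $k=(cD-d(\cdot,y))_+$, which vanishes on $\Gamma$ and at $x$. If $d(x,\Gamma)\ge cD$, use $k=-(cD-d(\cdot,x))_+$. Otherwise, let $\pi$ be a $K$-Lipschitz real-valued extension of $\sigma^{-1}$ to $\mathbb X$. Comparing $x$ and $y$ with points of $\Gamma$ at distance less than $cD$ gives

$$|\pi(x)-\pi(y)|\ge(1-2c)D/K-2KcD\ge D/(2K).$$

So one of the functions $\pm\pi/K$ is suitable.

Define $f(\sigma(t))=t^2/2$ and $f=+\infty$ off $\Gamma$, and take $r=K$. Then $f$ is lsc and $\bar x$ is not sharp. For $g\in\mathcal C$ we have $M(g)=\{\sigma(t_g)\}$, where $t_g$ is the projection of $g(\sigma(0))-g(\sigma(1))$ onto $[0,1]$. Hence $d(\sigma(t_g),\sigma(t_h))\le K^2\|g-h\|$.

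(i) ⇒ (ii). Let $m$ be given by Lemma 3.2, so that $m(0)=\bar x$. There is $p\in U_{\delta/3}$ with $\Delta:=d(\bar x,m(p))>0$. Otherwise $\bar x$ would minimize $f-\frac\delta4k$ on $B$ whenever $\|k\|\le1$, and the norming property would make it sharp.

Put $\rho=\|p\|$ and $F=f+p$. Choose $\rho_0>0$ with $\nu(\rho_0)<\Delta/2$; then $\rho>\rho_0$. Choose $R\in(0,\Delta/2]$ such that $\mathbb B[\bar x,R]$ is compact.

Fix $n\ge1$ and put $\ell=2cR/(3n)$. We construct $g_0=0,g_1,\dots,g_n\in\mathcal C$ with $\|g_i-p\|\le\rho$ such that the points $z_i=m(g_i)$ satisfy

$$d(z_i,z_{i+1})\le R/n,\qquad F(z_i)-F(z_{i+1})\ge\rho_0\ell/2. \tag{14}$$

Take $0<\theta\le\min\{\rho_0,\delta/3\}$ with $\nu(\theta)\le\ell/4$. Given $g_0,\dots,g_i$ with $i<n$, consider on $\mathcal C$ the function

$$\chi(g)=(f+g)(z_i)-v(g)+\ell\|g-p\|\ \ge\ \ell\|g-p\|.$$

Note that $\chi(g_i)\le\ell\rho$. Choose $g_{i+1}$ with

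$$\chi(g_{i+1})\le\min\{\chi(g_i),\ \inf\chi+\theta\ell/4\},$$

and put $q=g_{i+1}-p$. Then $\|q\|\le\rho$. If $\|k\|\le1$, then $g_{i+1}+\theta k\in U_\delta$, and (8) gives

$$-\frac{\theta\ell}4\le\chi(g_{i+1}+\theta k)-\chi(g_{i+1})\le\theta\big[k(z_i)-k(z_{i+1})+\nu(\theta)\big]+\ell\big(\|q+\theta k\|-\|q\|\big).$$

Consequently,

$$k(z_{i+1})-k(z_i)\le\frac\ell2+\frac\ell\theta\big(\|q+\theta k\|-\|q\|\big). \tag{15}$$

The right side is at most $3\ell/2$, so the norming property gives the first inequality in (14).

It follows that $d(z_{i+1},\bar x)\le R$, whence $d(z_{i+1},m(p))\ge\Delta/2$ and $\|q\|>\rho_0\ge\theta$. Taking $k=-q/\|q\|$ in (15) gives $q(z_{i+1})-q(z_i)\ge\rho_0\ell/2$. Since $z_{i+1}$ minimizes $F+q$ on $B$, the second inequality in (14) follows. This completes the construction.

Each $z_i$ minimizes $F+(g_i-p)$ on $B$, so $F(z_i)-F(z_j)\le\rho\,d(z_i,z_j)$. Together with (14), this gives

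$$\frac{cR\rho_0}{3\rho}\,\frac{j-i}n\le d(z_i,z_j)\le R\,\frac{j-i}n\qquad(0\le i\le j\le n). \tag{16}$$

The constants do not depend on $n$, and all these chains start at $\bar x$ and lie in the compact ball $\mathbb B[\bar x,R]$. Writing $z_i^{(n)}$ for the $n$-th chain, define $\sigma(t)$ as the limit of $z^{(n)}_{\lfloor nt\rfloor}$ along a fixed free ultrafilter on $\mathbb N$. By (16), $\sigma$ is bi-Lipschitz, and $\sigma(0)=\bar x$. □

**Remark 3.9.** Compactness is needed only in the final passage to the limit. In any metric space, (i) yields chains satisfying (16). If $d^a$ is a metric for some $a>1$, such chains cannot exist for all $n$, because $d(z_0,z_n)^a\le n(R/n)^a\to0$. On such spaces, every weak tilt stable minimizer for a norming class is sharp.

## 4. Concluding remarks and open questions

For continuous gauges, the slope hypothesis of [11] guarantees exactly the growth $\beta^\flat$, up to a constant factor. When distance functions are admissible, weak tilt stability is equivalent to classical sharpness, whatever the gauge. For general norming classes and nondecreasing gauges, nonlinear behavior is possible and is governed by the optimal estimate (9).

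Two questions are not settled here. The first is whether uniqueness of the perturbed minimizers suffices in Theorem 3.6 when $\mathbb X$ and $\mathcal C$ are complete and $f$ is lsc, but $B$ is not compact. The second is whether completeness can replace local compactness in Theorem 3.8.
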